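# Sharp Run-Length Limits for Empirical Likelihood Quantification of Input Uncertainty in Lipschitz Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a simulation run can be, relative to the data size $n$, before the empirical likelihood interval of Lam and Qian loses its guarantee. We fix finitely many non-constant inputs with finite second moments and comparable data sizes. We consider outputs whose coordinatewise Lipschitz constants sum to at most one for each input, and whose influence variance is at least a small constant. Over this class, the interval is uniformly asymptotically exact if and only if the expected cost of transporting one run's variates to their true distributions is $o(\sqrt n)$. The admissible run lengths are $o(n)$ for light-tailed scalar inputs, $o(n/\log n)$ for uniform inputs on the square, and $o(n^{d/(2d-2)})$ for uniform inputs on the cube of dimension $d\ge3$. In the last two cases, worst-case coverage tends to zero for runs of larger order. The main tool is a two-sided bound on resampling bias, with universal constants, for every distribution with a finite first moment. For $d\ge3$ and runs no longer than $n$, we also show that no input distribution fitted without reference to the output improves the worst-case error rate on the cube.

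## 1. Introduction

Nonparametric methods for input uncertainty commonly feed a simulation model with independent draws from the observed data. Lam and Qian (2017) choose the probabilities of these draws by optimizing over an empirical likelihood (EL) ball. They prove that the resulting confidence interval (CI) is asymptotically exact when the data size $n$ grows and the number $T$ of variates in a run stays fixed.

In applications, $T$ is often comparable to $n$. A run then draws many observations twice, and these ties bias its output. The EL ball is calibrated to sampling variance and makes no allowance for this bias. We ask exactly how far the guarantee extends in $T$.

We answer this for outputs that are Lipschitz in the way an average is. The answer depends on an input distribution $P$ only through its *matching cost* $A_T(P)$, the expected cost of transporting $T$ independent draws from $P$ to the measure $TP$. We make three contributions.

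First, for $2\le T\le n$ and every $P$ with a finite first moment, the largest bias over the class is $A_T(P)/n$, up to universal constants. The lower bound is the main technical result. It needs no density, dimension or growth condition on $P$.

Second, under second-moment, balance and non-degeneracy conditions, the EL interval is uniformly exact precisely when $A_T=o(\sqrt n)$ for every input. If each variate has Lipschitz constant $O(1/T)$, the simulation budgets of Lam and Qian suffice throughout this range.

Third, on a cube of dimension at least three, the limit cannot be removed by smoothing or by any other fit that does not refer to the output. Yet root-$n$ estimation remains possible for all $T\le n$. The obstruction comes from generating independent variates from a fitted distribution.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 explains the theory behind them. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

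## 2. Related Literature

We discuss three lines of work. The first is input uncertainty. Barton and Schruben (2001) use resampling, and Lam and Qian (2017) develop a multi-sample version of EL (Owen 2001). Duchi et al. (2021) treat EL for Hadamard differentiable functionals. Lam and Qian (2022) and He and Lam (2024) study inference with small simulation budgets. These guarantees concern a performance measure that does not change with $n$.

The second is the theory of $V$-statistics of growing order, since a performance measure evaluated at the empirical distribution is a $V$-statistic of order $T$. Shieh (1994) and Zhou et al. (2021) obtain equivalence with the unbiased $U$-statistic for $T=o(n^{1/4})$. Zhou et al., the work closest to ours, also rewrite a $V$-statistic of larger order as a $U$-statistic with a composite kernel. We use this device. It describes fluctuations around the mean of the composite kernel, and we determine how far that mean can be from the target.

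The third compares sampling with and without replacement. The total variation bound $T(T-1)/(2n)$ of Diaconis and Freedman (1980) is informative for $T=o(\sqrt n)$, a range that also arises for the $m$-out-of-$n$ bootstrap (Bickel et al. 1997). Theorem 4 below is a transport analog that is sharp for each distribution and at every run length. Our examples use the matching rates of Dudley (1969), Ajtai et al. (1984) and Fournier and Guillin (2015). Theorem 3 is a negative result on the plug-in property of Bickel and Ritov (2003), proved by the hypercube method of Assouad (1983).

## 3. Run-Length Limits for Optimization-based Confidence Intervals

### 3.1. Problem Setting

There are $m$ independent inputs. Input $i$ has distribution $P_i$ on a complete separable metric space, and we write $\rho$ for each of the metrics. The performance measure is
$$Z^*=Z(P_1,\dots,P_m)=\mathbb E[h(\mathbf X_1,\dots,\mathbf X_m)],$$
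where $\mathbf X_i=(X_i(1),\dots,X_i(T_i))$ is i.i.d. from $P_i$. We observe independent i.i.d. samples $X_{i,1},\dots,X_{i,n_i}$ from each $P_i$, with empirical distributions $\hat P=(\hat P_1,\dots,\hat P_m)$. Observations are distinguished by their indices even when their values coincide. Let $n$ be the average of the $n_i$, and let $T=\max_iT_i$. Both $h$ and the $T_i$ may depend on $n$.

**Assumption 1.** The number $m$ is fixed, and the ratios $n_i/n$ are bounded away from zero.

**Assumption 2.** Each $P_i$ is fixed, is not a point mass, and satisfies $\int\rho(x,x_i^0)^2\,dP_i(x)<\infty$ for some $x_i^0$.

Let $\mathcal H$ consist of the outputs for which there are constants $\ell_{i,t}\ge0$ with
$$|h(\mathbf x)-h(\mathbf y)|\le\sum_{i,t}\ell_{i,t}\,\rho(x_{i,t},y_{i,t}),\qquad \sum_{t}\ell_{i,t}\le1\ \text{ for each }i.$$
Examples are the makespan per job of a flow line and the cost per request of an optimal assignment. The class grows with the run lengths, since an output may ignore some variates.

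The influence functions and the input variance are
$$G_i(x)=\sum_{t=1}^{T_i}\big(\mathbb E[h\mid X_i(t)=x]-Z^*\big),\qquad \sigma_I^2=\sum_i\frac{\operatorname{Var}_{P_i}G_i}{n_i}.$$
We write $\hat G_i$ for the influence function at $\hat P$. Let $\mathcal H^v$ be the set of $h\in\mathcal H$ with $\sum_i\operatorname{Var}_{P_i}G_i\ge v$. For each $i$, fix a 1-Lipschitz $f_i$ with $|f_i|\le1$ and positive variance under $P_i$. Put $v_0=\frac14\min_i\operatorname{Var}_{P_i}f_i$.

Write $Qf=\int f\,dQ$. For a signed measure $\nu$ of total mass zero, let $\|\nu\|$ be the supremum of $\nu f$ over 1-Lipschitz $f$. Thus $\|P-Q\|$ is the 1-Wasserstein distance. The matching cost is
$$A_k(P)=\mathbb E\Big\|\sum_{j=1}^k(\delta_{X_j}-P)\Big\|,\qquad X_1,\dots,X_k\ \text{i.i.d. from }P.$$

### 3.2. The Procedures

Fix $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$ normal quantile. The EL ball $\mathcal U_\alpha$ consists of the probability weights $\mathbf w=(\mathbf w_1,\dots,\mathbf w_m)$ on the samples that satisfy
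$$-2\sum_{i,j}\log(n_iw_{i,j})\le z^2.$$
The ideal EL interval $[\mathscr L,\mathscr U]$ is the range of $Z(\mathbf w)$ over $\mathcal U_\alpha$. Lam and Qian approximate it in three steps.

1. Make $R_1$ runs under $\hat P$. Estimate $\hat G_i(X_{i,j})$ by the empirical covariance of $h$ and $n_iN_{i,j}$, where $N_{i,j}$ counts the draws of observation $(i,j)$ in a run.
2. Minimize and maximize the estimate of $\sum_{i,j}w_{i,j}\hat G_i(X_{i,j})$ over $\mathcal U_\alpha$, obtaining $\mathbf w^{\min}$ and $\mathbf w^{\max}$.
3. Average $R_2$ runs under each of these two sets of weights.

This is their procedure BEL. The variants EEL and FEL move each endpoint outward by at most $z$ times its estimated standard error in Step 3. We always take $R_1,R_2\ge2$.

### 3.3. Statistical Guarantees and Their Limits

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $0<v\le v_0$.*

*(a) We have*
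$$\sup_{h\in\mathcal H^v}\big|\mathbb P(\mathscr L\le Z^*\le\mathscr U)-(1-\alpha)\big|\to0$$
*if and only if*
$$\max_iA_{T_i}(P_i)=o(\sqrt n).\tag{1}$$

*(b) If $\max_iA_{T_i\wedge n_i}(P_i)/\sqrt n\to\infty$, there are outputs $h_n\in\mathcal H^v$ for which $\mathbb P(\mathscr L\le Z^*\le\mathscr U)\to0$ for every fixed $\alpha$.*

The next result includes the simulation error. Put $\kappa=\sum_{i,t}\ell_{i,t}^2$, so that $\kappa\le m$.

**Theorem 2.** *Keep the assumptions of Theorem 1.*

*(a) Suppose (1) holds, $h_n\in\mathcal H^v$, $R_1/(nT\kappa)\to\infty$ and $R_2/(n\kappa)\to\infty$. Then the coverage of BEL, EEL and FEL tends to $1-\alpha$.*

*(b) For the outputs in Theorem 1(b), their coverage tends to zero whenever $R_2/n\to\infty$, whatever the value of $R_1$.*

When $\ell_{i,t}=O(1/T)$, it suffices in part (a) that $R_1/n\to\infty$ and $R_2T/n\to\infty$.

One might try to avoid ties by smoothing the data. Call a *fitting rule* any measurable, possibly randomized, map from the data to a distribution $\tilde P$. It may depend on $n$ and $T$, but not on $h$.

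**Theorem 3.** *Let $m=1$ and $2\le T\le n$.*

*(a) Suppose the input space contains $T$ points at mutual distance at least $\gamma$. For every fitting rule, there are a distribution $P$ on these points and an $h\in\mathcal H$ such that*
$$\mathbb EZ(\tilde P)-Z(P)\ge c\gamma T/n,$$
*where $c>0$ is universal.*

*(b) On $[0,1]^d$ with $d\ge3$, up to constants depending only on $d$,*
$$\inf_{\text{fitting rules}}\ \sup_{P,\ h\in\mathcal H}\mathbb E|Z(\tilde P)-Z(P)|\asymp\frac1{\sqrt n}+\frac{T^{1-1/d}}n.$$
*The empirical distribution attains this rate. In contrast, the average of $h$ over all ordered $T$-tuples of distinct observations has worst-case mean absolute error $O(n^{-1/2})$.*

## 4. Theory on Run-Length Limits

Section 4.1 determines the bias caused by ties. Section 4.2 shows that, up to the threshold and for $T=o(n)$, this bias is the only change to the fixed-length theory. Section 4.3 adds the simulation error.

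### 4.1. Resampling Bias and Matching Cost

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $m=1$, let $P$ have a finite first moment, and let $n,T\ge2$. Then*
$$c\,\frac{A_{T\wedge n}(P)}n\le\sup_{h\in\mathcal H}\big|\mathbb EZ(\hat P)-Z(P)\big|\le\frac{A_{T\wedge n}(P)}n.$$
*The upper bound also holds for $T=1$.*

By symmetrization and Kantorovich duality, the middle term is the Wasserstein distance between $P^T$ and the law of $T$ resampled observations, for the metric $T^{-1}\sum_t\rho(x_t,y_t)$. Applying the upper bound to one input at a time gives, for general $m$,
$$|\mathbb EZ(\hat P)-Z^*|\le\sum_iA_{T_i}(P_i)/n_i.\tag{2}$$

For the lower bound, we take as outputs the expected costs of transporting random supplies to random demands. A tie between two supplies makes a double supply, whereas a tie between a supply and a demand cancels both. If all these outputs had small bias, both operations would nearly preserve the expected cost. Reversing the cancellations and then applying the doublings would create double supplies and demands almost for free. But enough of them must double the cost. This argument does not need to know how $A_k$ grows, so it applies to every $P$.

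### 4.2. Linearization and the Position of the Interval

**Proposition 1.** *Under Assumptions 1 and 2, if $T=o(n)$ and $h_n\in\mathcal H$, then*
$$\sup_{\mathbf w\in\mathcal U_\alpha}\Big|Z(\mathbf w)-Z(\hat P)-\sum_{i,j}w_{i,j}\hat G_i(X_{i,j})\Big|=O_p(\sqrt T/n).$$

A term-by-term expansion produces constants exponential in $T$. We avoid them by bounding the whole remainder through the likelihood ratio of a run.

**Proposition 2.** *Suppose in addition that $h_n\in\mathcal H^v$ for a fixed $v>0$, and that $\max_iA_{T_i}(P_i)=O(\sqrt n)$. Then $\sigma_I^{-1}\sum_i\hat P_iG_i\Rightarrow\mathcal N(0,1)$, and*
$$\mathscr L,\ \mathscr U=\mathbb EZ(\hat P)+\sum_i\hat P_iG_i\mp z\sigma_I+o_p(n^{-1/2}).$$

The delicate point is that the true influence functions appear here, although a resampled run may contain many ties. We obtain this by applying (2) to small tilts of $P_i$, which turns a bound on the bias into a bound on its derivative.

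### 4.3. Simulation Errors

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and $h_n\in\mathcal H$.*

*(a) If $R_2/(n\kappa)\to\infty$, the endpoints of BEL, EEL and FEL are within $o_p(n^{-1/2})$ of $Z(\mathbf w^{\min})$ and $Z(\mathbf w^{\max})$.*

*(b) If $T=o(n)$ and $R_1/(nT\kappa)\to\infty$, these two values are within $o_p(n^{-1/2})$ of $\mathscr L$ and $\mathscr U$, respectively.*

## 5. Examples

The table evaluates condition (1).

| Input distribution | Order of $A_T$ | Uniformly exact if and only if |
|---|---|---|
| On $\mathbb R$, with $0<\int\sqrt{F(1-F)}<\infty$ | $\sqrt T$ | $T=o(n)$ |
| Uniform on $[0,1]^2$ | $\sqrt{T\log T}$ | $T=o(n/\log n)$ |
| Uniform on $[0,1]^d$, $d\ge3$ | $T^{1-1/d}$ | $T=o(n^{d/(2d-2)})$ |
| $p_j\propto j^{-a}$, $1<a<2$, discrete metric | $T^{1/a}$ | $T=o(n^{a/2})$ |

In the first row, $F$ is the distribution function and $A_T=\int\mathbb E|\mathrm{Bin}(T,F(x))-TF(x)|\,dx$. This row includes exponential service times. The second rate is due to Ajtai et al. (1984), and the third to Dudley (1969). In the fourth row,
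$$A_T=\tfrac12\sum_j\mathbb E|\mathrm{Bin}(T,p_j)-Tp_j|\asymp\sum_j\min\{Tp_j,\sqrt{Tp_j}\}.$$

In the last three rows, Theorem 1(b) applies as soon as $T$ is of larger order than the threshold. For instance, with uniform inputs in three dimensions, runs of length $n^{0.8}$ can have coverage tending to zero, although each run uses a vanishing fraction of the data.

Theorem 1(b) never applies in the first row. There, the example by which we disprove exactness for $T$ of order $n$ over-covers.

## 6. Conclusion

For non-degenerate Lipschitz outputs, under Assumptions 1 and 2, the EL guarantee extends exactly to the run lengths whose matching cost is $o(\sqrt n)$. On cubes of dimension at least three, with $T\le n$, no fitting rule improves on the worst-case rate of the empirical distribution. These limits are worst-case over $\mathcal H$. A particular output may tolerate longer runs, and discontinuous outputs are not covered.

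## References

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. *Combinatorica* 4.

Assouad P (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

Barton RR, Schruben LW (2001) Resampling methods for input modeling. *Proc. Winter Simulation Conf.*

Bickel PJ, Götze F, van Zwet WR (1997) Resampling fewer than $n$ observations: Gains, losses, and remedies for losses. *Statist. Sinica* 7.

Bickel PJ, Ritov Y (2003) Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Diaconis P, Freedman D (1980) Finite exchangeable sequences. *Ann. Probab.* 8.

Duchi JC, Glynn PW, Namkoong H (2021) Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* 46.

Dudley RM (1969) The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Efron B, Stein C (1981) The jackknife estimate of variance. *Ann. Statist.* 9.

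Fournier N, Guillin A (2015) On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

He S, Lam H (2024) Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Lam H, Qian H (2017) Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917.

Lam H, Qian H (2022) Subsampling to enhance efficiency in input uncertainty quantification. *Oper. Res.* 70.

Owen AB (2001) *Empirical Likelihood*. Chapman & Hall/CRC.

Shieh GS (1994) Infinite order V-statistics. *Statist. Probab. Lett.* 20.

Zhou Z, Mentch L, Hooker G (2021) V-statistics and variance estimation. *J. Mach. Learn. Res.* 22.

# Appendix: Proofs of Statements

We prove the results of Section 4 first, and then Theorems 1–3.

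## EC.1. Proof of the Result in Section 4.1

Constants $C$ in this section are universal. Write $V(x)=\delta_x-P$, so that $\|V(x)-V(y)\|=\rho(x,y)$. Put $A_k=A_k(P)$ and $\omega_k=A_k/k$.

By Jensen's inequality, deleting terms from a sum of independent centered terms cannot increase its expected norm. Hence $A_k$ is nondecreasing. An average of $k+1$ terms is the mean of its leave-one-out averages, so $\omega_k$ is nonincreasing.

For a finite list of integers $e_1,\dots,e_k$, define
$$\Psi=\mathbb E\Big\|\sum_je_jV(X_j)\Big\|,\qquad X_j\ \text{i.i.d. from }P.$$
To *merge* entries is to replace them by their sum.

**Lemma EC.1.** *Suppose the list contains an entry $e$ and, apart from it, at least $s$ entries equal to $e'$. Merging $e$ with one of them changes $\Psi$ by at most $|e|\omega_s$.*

*Proof.* Let $X_1,\dots,X_s$ be the points attached to $s$ of the entries $e'$. Condition on all points except the one attached to $e$. The norm is an $|e|$-Lipschitz function $F$ of that point, so
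$$\Big|PF-\frac1s\sum_{j\le s}F(X_j)\Big|\le\frac{|e|}s\Big\|\sum_{j\le s}V(X_j)\Big\|.$$
The expectation of $PF$ is the value of $\Psi$ before merging. The expectation of each $F(X_j)$ is its value after merging. ∎

**Proof of Theorem 4.** Denote the supremum by $\beta$.

**Step one: the upper bound.** Let $Y_t=X_{I_t}$, where the $I_t$ are independent uniform indices into the data. Let $Y'_t$ be fresh draws from $P$. Condition on $I_1,\dots,I_{t-1}$, on the observations indexed by $S=\{I_1,\dots,I_{t-1}\}$, and on $Y'_{t+1},\dots,Y'_T$. The conditional law of $Y_t$ is $P+n^{-1}\sum_{j\in S}V(X_j)$. Since $S$ is independent of the data and $|S|\le T\wedge n$,
$$\big|\mathbb Eh(Y_1,\dots,Y_t,Y'_{t+1},\dots)-\mathbb Eh(Y_1,\dots,Y_{t-1},Y'_t,\dots)\big|\le\ell_tA_{T\wedge n}/n.$$
Summing over $t$ proves the upper bound.

**Step two: test outputs.** For the lower bound we may assume $T\le n$, because $\mathcal H$ grows with $T$. Fix an integer $s$ with $2\le s\le T/2$.

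Write $\Psi(a,a',b,b')$ for the value of the list in which $+1,-1,+2,-2$ occur $a,a',b,b'$ times, respectively. Put $\psi(a,b)=\Psi(a,a,b,b)$. Deleting terms shows that $\psi(2s,0)\ge A_s$, and that $\psi(2s,b)\ge2\psi(2s,0)$ for $b\ge2s$. Therefore
$$\psi(2s,b)-\psi(2s,0)\ge A_s\qquad(b\ge2s).\tag{EC.1}$$

Declare some entries *active* in one of three ways:

- $s$ entries $+1$, provided $a\ge2s$;
- $s$ entries $-1$, provided $a'\ge2s$;
- $s$ entries of each of these two kinds, provided $a,a'\ge2s$.

Integrate the norm over the inactive points and divide by $2s$. As a function of the active points, the result belongs to $\mathcal H$. Resampling the active points from the data merges the entries that receive the same index. Let $\Delta$ be the resulting change in $\Psi$, which is a function of the random indices. Then
$$|\mathbb E\Delta|\le2s\beta.\tag{EC.2}$$

At least $s$ inactive entries of each active kind are always present. Lemma EC.1 therefore applies whenever we merge an active entry $\pm1$ into another entry. Forming a block of size $k$ one entry at a time changes $\Psi$ by at most $\binom k2\omega_s$. In particular, $|\Delta|\le N\omega_s$, where $N$ is the number of active pairs with equal indices. The indicators of these collisions have mean $1/n$ and are pairwise independent.

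**Step three: a bound for few ties.** Let $D_+,D_-,D_0$ be the changes in $\Psi$ caused by a single merge of type $(+1,+1)$, $(-1,-1)$, $(+1,-1)$, respectively. Consider $\Delta$ minus the sum of these changes over all colliding pairs. This difference vanishes when $N\le1$, and its absolute value is always at most $2N\omega_s$. By pairwise independence,
$$\mathbb E[N;N\ge2]\le\mathbb E[N(N-1)]\le(\mathbb EN)^2\le4s^4/n^2.$$
By (EC.2), each of
$$\tbinom s2D_+,\qquad \tbinom s2D_-,\qquad \tbinom s2(D_++D_-)+s^2D_0$$
has absolute value at most $2sn\beta+8\omega_ss^4/n$, whenever the corresponding choice of active entries is allowed. Under the same provisos,
$$|D_+|,\ |D_-|,\ |D_0|\le C\big(n\beta/s+\omega_ss^2/n\big).$$

Start from $\psi(2s+2,b)$. Two cancellations lead to $\psi(2s,b)$. One merge of each same-sign type leads to $\psi(2s,b+1)$. These two values thus differ by at most $C(n\beta/s+\omega_ss^2/n)$. Summing over $0\le b<2s$ and using (EC.1) gives
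$$A_s\le Cn\beta+CA_s\,s^2/n.\tag{EC.3}$$

**Step four: a bound for many ties.** Suppose $\mu=\lfloor s^2/(2n)\rfloor\ge1$. Since $s\le n/2$, we have $4\mu\le s$.

With both signs active, the numbers of colliding pairs of the three types have means within 2 of $\mu,\mu,2\mu$. Their variances are at most their means. If $N_3$ counts colliding triples, then $\mathbb EN_3\le C\mu s/n$. Blocks of size at least three contain at most $3N_3$ colliding pairs in total.

Undo these larger blocks, which changes $\Psi$ by at most $3N_3\omega_s$. Then undo surplus pair merges and perform missing ones until the three counts are exactly $\mu,\mu,2\mu$. There are enough active entries because $4\mu\le s$. Each such operation changes $\Psi$ by at most $\omega_s$, and their expected number is at most $C(\sqrt\mu+\mu s/n)$.

Put $\mathcal E=s\beta+\omega_s(\sqrt\mu+\mu s/n)$. By (EC.2),
$$|\psi(a-4\mu,b+\mu)-\psi(a,b)|\le C\mathcal E\qquad(a\ge2s).\tag{EC.4}$$
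Apply the same argument with only positive entries active, and then with only negative entries active. This gives
$$|\psi(a-2\mu,b+\mu)-\psi(a,b)|\le C\mathcal E\qquad(a\ge2s).\tag{EC.5}$$
Now consider the chain
$$\psi(2s,b),\qquad\psi(2s-2\mu,b+\mu),\qquad\psi(2s+2\mu,b),\qquad\psi(2s,b+\mu).$$
Consecutive terms differ by at most $C\mathcal E$, by (EC.5), (EC.4) and (EC.5) in turn. Repeat the chain $\lceil2s/\mu\rceil\le3s/\mu$ times, starting from $b=0$. Since $s^2/\mu\le4n$, (EC.1) yields
$$A_s\le Cn\beta+CA_s\big(\mu^{-1/2}+s/n\big).\tag{EC.6}$$

**Step five: choosing $s$.** Fix a small universal $\varepsilon\le1/4$, and put $s_0=\lfloor\varepsilon T\rfloor$.

- If $s_0^2/n\ge4/\varepsilon^2$, use (EC.6) with $s=s_0$. Here $\mu^{-1/2}+s/n\le2\varepsilon$.
- Otherwise use (EC.3) with $s=\lfloor\varepsilon^2s_0\rfloor$. Here $s^2/n\le\varepsilon$.

For $T$ above a universal $T_0$, both choices satisfy $s\ge2$ and $s\ge\varepsilon^3T/2$. Take $\varepsilon$ small enough that the last term of either inequality is at most $A_s/2$. Then
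$$2Cn\beta\ge A_s\ge(s/T)A_T\ge\varepsilon^3A_T/2.$$

For $2\le T\le T_0$, use $h=\rho(x_1,x_2)/2$. Its bias has absolute value $\mathbb E\rho(X_1,X_2)/(2n)=A_1/(2n)\ge A_T/(2T_0n)$. ∎

## EC.2. Proofs of Results in Section 4.2

From now on, $C$ may depend on $m$, $\alpha$, the $P_i$ and the bound in Assumption 1. Write $r(x)=\rho(x,x_i^0)$ on the $i$th input space. For input distributions $Q=(Q_1,\dots,Q_m)$, the inequality of Efron and Stein (1981) gives
$$\operatorname{Var}_Qh\le\tfrac12\sum_{i,t}\ell_{i,t}^2\iint\rho^2\,dQ_i\,dQ_i\le2\kappa\max_iQ_ir^2.\tag{EC.7}$$
The influence function $G_i^Q$ at $Q$ is 1-Lipschitz and has $Q_i$-mean zero. Hence
$$|G_i^Q|\le r+Q_ir.\tag{EC.8}$$

In this section, pad every input to length $T$ with unused arguments, and average $h$ over permutations within each input. This leaves $Z$ and its influence functions unchanged. The new $h$ has Lipschitz constant $1/T$ in each argument, so (EC.7) holds with $\kappa=m/T$. The bound (2) still holds with the original $T_i$.

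**Lemma EC.2.** *Let $Q_i'=(1+\phi_i)Q_i$ be probability distributions with $\tau=T\sum_iQ_i\phi_i^2\le1$. Then*
$$\Big|Z(Q')-Z(Q)-\sum_iQ_i(G_i^Q\phi_i)\Big|\le\tau\sqrt{\operatorname{Var}_Qh}.$$

*Proof.* The expression inside the absolute value is $\mathbb E_Q[h\Lambda]$, where
$$\Lambda=\prod_{i,t}\big(1+\phi_i(X_i(t))\big)-1-\sum_{i,t}\phi_i(X_i(t)).$$
The terms in the expansion of the product are orthogonal. Thus $\mathbb E_Q\Lambda=0$ and $\mathbb E_Q\Lambda^2\le e^\tau-1-\tau\le\tau^2$. Apply the Cauchy–Schwarz inequality. ∎

Write $w_{i,j}=(1+u_{i,j})/n_i$, and let $|\cdot|$ denote the Euclidean norm. The first assertion below also appears in the appendix of Lam and Qian (2017).

**Lemma EC.3.** *On $\mathcal U_\alpha$ we have $|u|\le C$. Let $g=(g_{i,j})\ne0$ satisfy $\sum_jg_{i,j}=0$ for each $i$. As $\max_{i,j}|g_{i,j}|/|g|\to0$, the extreme values of $\langle g,u\rangle$ over $\mathcal U_\alpha$ are $\pm(z+o(1))|g|$.*

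*Proof.* Since $\sum_ju_{i,j}=0$, the constraint reads
$$\sum_{i,j}\big(u_{i,j}-\log(1+u_{i,j})\big)\le z^2/2.$$
Every summand is nonnegative, so $u_{i,j}\le C$. On $(-1,C]$ the summand is at least a constant multiple of $u_{i,j}^2$, which gives $|u|\le C$.

For fixed $0<z'<z$, the vector $z'g/|g|$ is eventually feasible. Conversely, for $t<1$ and $y>-1$,
$$ty\le\big(y-\log(1+y)\big)+\big(-t-\log(1-t)\big).$$
Sum this with $y=u_{i,j}$ and $t=zg_{i,j}/|g|$ to obtain $z\langle g,u\rangle/|g|\le z^2+o(1)$. For the minimum, replace $g$ by $-g$. ∎

**Proof of Proposition 1.** Apply Lemma EC.2 at $\hat P$, with $\phi_i(X_{i,j})=u_{i,j}$. By Lemma EC.3, $\tau\le CT/n$ throughout the ball. By (EC.7), $\operatorname{Var}_{\hat P}h=O_p(1/T)$. ∎

**Proof of Proposition 2.**

**Step one: fluctuations.** We use the composite kernel of Zhou et al. (2021). For each $i$, draw $T$ independent uniform indices from $\{1,\dots,n_i\}$. Relabel their distinct values by a uniformly random injection into $\{1,\dots,T\}$, obtaining $\pi_i(1),\dots,\pi_i(T)$. Define
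$$\tilde h(\mathbf x)=\mathbb E_\pi h\big((x_{i,\pi_i(t)})_{i,t}\big).$$
This kernel is symmetric within each input. Each label occurs once in expectation, so $\tilde h$ has Lipschitz constant $1/T$ in each argument.

Composing $\pi_i$ with a uniformly random injection into $\{1,\dots,n_i\}$ gives independent uniform indices. Hence $Z(\hat P)$ is the multi-sample $U$-statistic with kernel $\tilde h$. Let $\tilde Z(Q)=\mathbb E_Q\tilde h$, which is the expected plug-in value when the data come from $Q$. Let $\tilde G_i$ be its influence functions at $P=(P_1,\dots,P_m)$.

In the orthogonal decomposition of Hoeffding (1948), consider the terms with $k_i$ arguments from input $i$. Their contribution to the variance of the $U$-statistic is their contribution to the variance of the kernel, multiplied by
$$\prod_i\binom T{k_i}\Big/\binom{n_i}{k_i}\le\prod_i(T/n_i)^{k_i}.\tag{EC.9}$$
Since $\operatorname{Var}_P\tilde h\le C/T$, the terms of order at least two have total variance $O(T/n^2)$. Therefore
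$$Z(\hat P)=\mathbb EZ(\hat P)+\sum_i\hat P_i\tilde G_i+o_p(n^{-1/2}).\tag{EC.10}$$

**Step two: identifying the influence functions.** Fix $i$ and $0<\eta\le1/2$. Let $\phi$ be $\operatorname{sign}(\tilde G_i-G_i)$ minus its $P_i$-mean, so that $|\phi|\le2$. Put $\epsilon=\eta/\sqrt T$, and obtain $P'$ from $P$ by replacing $P_i$ with $(1+\epsilon\phi)P_i$. Lemma EC.2, applied to both $h$ and $\tilde h$, gives
$$\epsilon\,P_i|\tilde G_i-G_i|\le|(\tilde Z-Z)(P')|+|(\tilde Z-Z)(P)|+C\eta^2/\sqrt T.$$
Coupling the samples optimally shows that
$$A_k(P_i')\le A_k(P_i)+2k\|P_i'-P_i\|\le A_k(P_i)+Ck\epsilon.$$
By (2), both bias terms are thus at most $C(n^{-1/2}+T\epsilon/n)$. Dividing by $\epsilon$ yields
$$P_i|\tilde G_i-G_i|\le C\big(\eta^{-1}\sqrt{T/n}+T/n+\eta\big).$$
Let $n\to\infty$ and then $\eta\to0$. The square-integrable envelope (EC.8) upgrades the convergence to
$$P_i(\tilde G_i-G_i)^2\to0.\tag{EC.11}$$
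We may therefore replace $\tilde G_i$ by $G_i$ in (EC.10). Moreover $\sigma_I^2\asymp1/n$, and (EC.8) implies Lindeberg's condition. This proves the stated central limit theorem.

**Step three: the empirical variance.** Fix $i$. Let $D_{x,x'}$ be $T$ times the difference between the values of $h$ when the first argument of input $i$ is $x$ and when it is $x'$. Then
$$|D_{x,x'}|\le\rho(x,x'),\qquad G_i^Q(x)-G_i^Q(x')=\mathbb E_QD_{x,x'}.$$
Changing $Q_i$ by at most $2/n_i$ in total variation changes this expectation by at most $4T\rho(x,x')/n_i$.

Let $\check P$ be the empirical distributions with $X_{i,1}$ and $X_{i,2}$ omitted. Put $\bar D(x,x')=\mathbb E[\mathbb E_{\check P}D_{x,x'}]$. By the construction in Step one, $\mathbb E_{\check P}D_{x,x'}$ is a $U$-statistic with kernel bounded by $\rho(x,x')$. By (EC.9), its variance is at most $C(T/n)\rho(x,x')^2$. Since $\check P$ is independent of the omitted observations,
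$$\hat G_i(X_{i,1})-\hat G_i(X_{i,2})-\bar D(X_{i,1},X_{i,2})\to0\quad\text{in }L^2.\tag{EC.12}$$

On the other hand,
$$\tilde G_i(x)-\tilde G_i(x')=n_i\big(\mathbb E[Z(\hat P)\mid X_{i,1}=x]-\mathbb E[Z(\hat P)\mid X_{i,1}=x']\big).$$
Interpolate linearly between the two empirical distributions on the right. At a point $Q$ of the segment, the derivative of $n_iZ$ is $\mathbb E_QD_{x,x'}$, and $Q_i$ is within $2/n_i$ of $\check P_i$ in total variation. Hence
$$|\tilde G_i(x)-\tilde G_i(x')-\bar D(x,x')|\le4T\rho(x,x')/n_i.$$

Together with (EC.11) and (EC.12), this shows that $(\hat G_i-G_i)(X_{i,1})-(\hat G_i-G_i)(X_{i,2})\to0$ in $L^2$. By exchangeability, $\mathbb E\operatorname{Var}_{\hat P_i}(\hat G_i-G_i)\to0$. The weak law of large numbers with envelope (EC.8) gives $\operatorname{Var}_{\hat P_i}G_i-\operatorname{Var}_{P_i}G_i=o_p(1)$. Thus
$$\hat P_i\hat G_i^2=\operatorname{Var}_{P_i}G_i+o_p(1).$$

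**Step four: the endpoints.** Put $g_{i,j}=\hat G_i(X_{i,j})/n_i$. Step three gives $|g|/\sigma_I\to1$ in probability. Finite second moments imply $\max_{i,j}r(X_{i,j})=o_p(\sqrt n)$, so (EC.8) gives $\max_{i,j}|g_{i,j}|/|g|=o_p(1)$. By Proposition 1 and Lemma EC.3,
$$\mathscr L,\ \mathscr U=Z(\hat P)\mp z\sigma_I+o_p(n^{-1/2}).$$
Now use (EC.10) and (EC.11). ∎

## EC.3. Proof of the Result in Section 4.3

**Proof of Proposition 3.** Here $h$ is the original output, without symmetrization.

(a) Feasible weights are at most $C/n$. By (EC.7), the output variance is $O_p(\kappa)$ uniformly over the ball. The errors of the averages in Step 3, and their estimated standard errors, are therefore $O_p(\sqrt{\kappa/R_2})=o_p(n^{-1/2})$.

(b) Let $\mathbb E_*$ denote expectation over a run under $\hat P$, given the data. Put $H=h-Z(\hat P)$ and $S=(N_{i,j}-T_i/n_i)_{i,j}$. The vector $g=(\hat G_i(X_{i,j})/n_i)_{i,j}$ equals $\mathbb E_*[HS]$. Its estimate is $g'=\overline{HS}-\bar H\bar S$, where bars denote averages over the $R_1$ runs.

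If $I_{i,t}$ is the index of the $t$th draw from input $i$, then
$$|S|^2\le\sum_i\sum_{s,t}\mathbf 1\{I_{i,s}=I_{i,t}\}.$$
For $s\ne t$, conditioning on $I_{i,s}=I_{i,t}$ has the same effect as overwriting the $t$th draw by the $s$th. This changes $h$ by at most $\ell_{i,t}\rho(X_i(s),X_i(t))$. By (EC.7), the conditional second moment of $H$ is thus at most $C\kappa\max_i\hat P_ir^2$. It follows that
$$\mathbb E_*[H^2|S|^2]=O_p\big(\kappa(T+T^2/n)\big)=O_p(\kappa T).$$
Also, $H$ and $S$ are centered, with $\mathbb E_*H^2=O_p(\kappa)$ and $\mathbb E_*|S|^2\le mT$. Hence $|g'-g|=O_p(\sqrt{\kappa T/R_1})=o_p(n^{-1/2})$.

Since $|u|\le C$, an optimizer of $\langle g',u\rangle$ optimizes $\langle g,u\rangle$ to within $o_p(n^{-1/2})$. Proposition 1 completes the proof. ∎

## EC.4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.**

**Sufficiency in (a).** Testing the norm against $f_i$ and using the central limit theorem gives $A_k(P_i)\ge c\sqrt k$ for some $c>0$. So (1) implies $T=o(n)$. By (2), the bias is $o(n^{-1/2})$. Proposition 2 then gives limiting coverage $1-\alpha$ along every sequence $h_n\in\mathcal H^v$, which is the uniform statement.

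**Non-degenerate outputs with large bias.** Suppose $T_i\ge2$. Theorem 4 provides an $h_0\in\mathcal H$ that depends only on input $i$ and has absolute bias at least $cA_{T_i\wedge n_i}(P_i)/n$. Consider
$$h^\pm=\frac12\Big(h_0\pm\frac1{T_i}\sum_tf_i(x_{i,t})\Big).$$
Both outputs belong to $\mathcal H$, and both have half the bias of $h_0$. By the parallelogram law, one of them has influence variance at least $\frac14\operatorname{Var}_{P_i}f_i\ge v$. Call it $h_n$.

**Part (b).** Use $h_n$ for an input that attains the maximum. By coupling, $Z$ is 1-Lipschitz in each input distribution for the norm $\|\cdot\|$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z(\hat P)=O(1/n)$. Moreover, by Lemma EC.3 and the Cauchy–Schwarz inequality,
$$\sup_{\mathbf w\in\mathcal U_\alpha}|Z(\mathbf w)-Z(\hat P)|\le\sup_{\mathbf w\in\mathcal U_\alpha}\sum_{i,j}\frac{|u_{i,j}|\,r(X_{i,j})}{n_i}=O_p(n^{-1/2}).$$
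Neither bound restricts $T$. Both endpoints thus lie within $O_p(n^{-1/2})$ of $\mathbb EZ(\hat P)$, whereas $\sqrt n\,|\mathbb EZ(\hat P)-Z^*|\to\infty$. The coverage tends to zero.

**Necessity in (a).** Suppose (1) fails. After relabeling the inputs and passing to a subsequence, $A_{T_1}(P_1)\ge c\sqrt n$ and one of the following cases holds. Our outputs will depend only on input 1, so we may set the other run lengths to one.

*Case 1: $T_1=o(n)$ and $A_{T_1}(P_1)/\sqrt n\to\infty$.* Part (b) applies.

*Case 2: $T_1=o(n)$ and $A_{T_1}(P_1)=O(\sqrt n)$.* For $h_n$, the ratio $(\mathbb EZ(\hat P)-Z^*)/\sigma_I$ is bounded, and is bounded away from zero. Along a further subsequence it tends to some $b\ne0$. By Proposition 2, the coverage tends to $\mathbb P(|\xi+b|\le z)<1-\alpha$, where $\xi$ is standard normal.

*Case 3: $T_1\ge\varepsilon n_1$ for a fixed $\varepsilon>0$.* Put $k=\lfloor\varepsilon n_1\rfloor$, $f=f_1$ and $\sigma_f^2=\operatorname{Var}_{P_1}f\le1$. Let $\chi(Q)=Qe^{\mathrm if/\sqrt k}$ and $\vartheta=\arg\chi(P_1)$. The output
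$$h=k^{-1/2}\sin\Big(k^{-1/2}\sum_{t\le k}f(x_{1,t})-k\vartheta\Big)$$
belongs to $\mathcal H$, and
$$Z(Q)=k^{-1/2}|\chi(Q)|^k\sin\big(k(\arg\chi(Q)-\vartheta)\big).$$
In particular, $Z^*=0$. Its influence function is
$$\sqrt k\,|\chi(P_1)|^{k-1}\sin\big(f/\sqrt k-\vartheta\big),$$
which converges uniformly to $e^{-\sigma_f^2/2}(f-P_1f)$. The limiting variance is at least $\sigma_f^2/e>v_0$, so $h\in\mathcal H^v$ eventually.

The interval covers $Z^*$ exactly when the phase $k(\arg\chi(\mathbf w_1)-\vartheta)$ lies in $\pi\mathbb Z$ for some feasible $\mathbf w$. Uniformly in $\mathbf w$, this phase equals $\sqrt k(\mathbf w_1f-P_1f)+O(k^{-1/2})$. By Lemma EC.3, its range is an interval whose endpoints converge jointly in distribution to $\sigma_f\sqrt\varepsilon\,(\xi\pm z)$. The coverage therefore tends to
$$\mathbb P\Big(\operatorname{dist}\Big(\xi,\frac{\pi}{\sigma_f\sqrt\varepsilon}\mathbb Z\Big)\le z\Big)>1-\alpha.$$

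Uniform exactness fails in all three cases. ∎

**Proof of Theorem 2.** For (a), Proposition 3 transfers the expansion in Proposition 2 to the simulated endpoints, and the bias is $o(n^{-1/2})$ as before. For (b), we have $\kappa\le m$, so Proposition 3(a) places the simulated endpoints within $o_p(n^{-1/2})$ of $[\mathscr L,\mathscr U]$. The proof of Theorem 1(b) then applies. ∎

**Proof of Theorem 3.** (a) Put $M=\lfloor T/2\rfloor$ and $\eta=\sqrt{M/(4n)}<1/2$. Label $2M$ of the points $y_j^\pm$, $j=1,\dots,M$. For $\theta\in\{\pm1\}^M$, define
$$P_\theta(\{y_j^\pm\})=\frac{1\pm\theta_j\eta}{2M}.$$
The functions $\varphi_j(x)=(1-2\rho(x,y_j^+)/\gamma)_+$ are positive on disjoint sets. Let
$$B_j=\max_{t\le M}\varphi_j(x_t),\qquad B_j'=\max_{M<t\le2M}\varphi_j(x_t),\qquad q_j(Q)=\mathbb E_QB_j,$$
and define
$$h_\theta=\frac\gamma{8M}\sum_{j=1}^M\big(B_j-q_j(P_\theta)\big)\big(B_j'-q_j(P_\theta)\big).$$
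Moving one argument from $x$ to $x'$ changes at most two summands, each by at most $2\rho(x,x')/\gamma$. Thus $h_\theta$ has Lipschitz constant $1/(2M)$ in each of its $2M$ arguments, and it belongs to $\mathcal H$. The two halves of a run are independent, so for every distribution $Q$,
$$Z_\theta(Q)=\frac\gamma{8M}\sum_j\big(q_j(Q)-q_j(P_\theta)\big)^2.\tag{EC.13}$$
In particular, $Z_\theta(P_\theta)=0$.

Let $\theta$ and $\theta'$ differ only in coordinate $j$. We have $q_j(P_\theta)=1-(1-p)^M$ with $p=(1+\theta_j\eta)/(2M)$. The derivative in $p$ is at least $M/4$ on $[0,3/(4M)]$, so
$$|q_j(P_\theta)-q_j(P_{\theta'})|\ge\eta/4.$$
The Kullback–Leibler divergence between the two laws of the data is
$$\frac{n\eta}M\log\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}M=\frac34.$$
By Pinsker's inequality, their total variation distance is less than $2/3$. Integrating over their common part gives
$$\mathbb E_\theta\big(q_j(\tilde P)-q_j(P_\theta)\big)^2+\mathbb E_{\theta'}\big(q_j(\tilde P)-q_j(P_{\theta'})\big)^2\ge\frac13\cdot\frac12\Big(\frac\eta4\Big)^2.$$
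Sum over $j$, average over $\theta$, and use (EC.13). Some $\theta$ then satisfies $\mathbb E_\theta Z_\theta(\tilde P)\ge\gamma\eta^2/1536\ge c\gamma T/n$.

(b) A grid supplies $T$ points with $\gamma\ge c_dT^{-1/d}$, so (a) gives the second term of the lower bound. For the first term, take $h$ to be the first coordinate of $x_1$. The problem then includes estimating a Bernoulli mean, whose minimax absolute error is of order $n^{-1/2}$.

For $d\ge3$, every $P$ on $[0,1]^d$ satisfies $A_T(P)\le C_dT^{1-1/d}$ (Dudley 1969; Fournier and Guillin 2015, Theorem 1). Theorem 4 bounds the bias of $Z(\hat P)$ accordingly. Its variance is at most $d/(2n)$ by the Efron–Stein inequality. This proves the upper bound.

Finally, the average of $h$ over ordered tuples of distinct observations is unbiased. It has Lipschitz constant $1/n$ in each observation, so its variance is also at most $d/(2n)$. ∎
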